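# SHARP RATES FOR CVAR-CONSTRAINED OPTIMIZATION WITH LIPSCHITZ LOSSES AND REGULARLY VARYING RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex programs with a conditional value-at-risk constraint at level $1-\delta$ and $d$ regularly varying risk factors of index $\alpha>1$. Earlier work bounds the relative error uniformly in $\delta$. We obtain rates faster than Monte Carlo and show that rarity can make the problem easier. We assume that the rescaled program is strictly feasible, that the loss is Lipschitz in the risk factors and driven by their large values, and that their law can be stratified. In fixed dimension, $n$ loss evaluations give, with any prescribed confidence, a feasible decision with relative error $O(n^{-1/2-1/d})$, uniformly in small $\delta$. For independent Pareto factors, the optimal worst-case error is of exact order $n^{-3/2}+\delta^{(d-1)/(\alpha d)}n^{-1/2-1/d}$. If, in addition, the loss can be integrated along coordinate lines, the first term becomes exponentially small.

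## 1 INTRODUCTION

A planner who wants a cheap decision that fails only rarely is led to the chance-constrained program

$$\min_{x\in O_\delta}\ c^Tx\quad\text{subject to}\quad \mathbb P(\phi(x,\xi)>0)\le\delta .$$

Here $O_\delta\subset\mathbb R^m$ is convex, $\xi\in\mathbb R^d$ is a vector of risk factors, and the loss $\phi$ is convex in $x$. The feasible set need not be convex, so the constraint is often replaced by a more conservative one on the conditional value-at-risk (CVaR). We use the representation of Rockafellar and Uryasev (2002).

**Lemma 1** For an integrable random variable $Y$ and $\delta\in(0,1)$, $\mathrm{CVaR}_{1-\delta}\{Y\}=\min_{z\in\mathbb R}\{z+\delta^{-1}\mathbb E(Y-z)^+\}$.

Our subject is the program

$$f^*(\delta)=\min\{c^Tx:\ x\in O_\delta,\ \mathrm{CVaR}_{1-\delta}\{\phi(x,\xi)\}\le0\}\tag{P$_\delta$}$$

for small $\delta$. We measure cost by the number of *evaluations*, each of which returns $\phi(x,\xi)$ and a subgradient in $x$ at a chosen pair $(x,\xi)$.

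Plain sampling sees the relevant scenarios only once in $1/\delta$ draws. For heavy tails, Blanchet, Zhang, and Zwart (2024) remove this factor from the scenario approach, and Blanchet, Jorritsma, and Zwart (2024) identify limiting programs as $\delta\to0$. Importance sampling is combined with optimization by Deo et al. (2022), Aolaritei et al. (2025), and Asness et al. (2026); see also Lam and Meesena (2026). Melnikov and Milz (2024) apply randomized quasi-Monte Carlo to risk-averse programs.

The closest result is Theorem 1 of Senapati et al. (2025). It assumes $\alpha>2$, a second moment for the gradient of $\phi$, and an importance sampler with bounded relative error at every iterate. For the Lagrangian of (P$_\delta$) with a fixed multiplier, it bounds the relative error of stochastic gradient descent by $Kn^{-\tau}$, with $K$ independent of $\delta$. The constant in its proof contains $1/(1-2\tau)$, so the argument covers $\tau<1/2$.

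We improve the dependence on both $n$ and $\delta$, and we solve the constrained program itself. Under Assumptions 1–3 below, and for every budget $n$ above a constant, our procedure returns with prescribed confidence a feasible decision with the following relative error. Here $r=\delta^{-1/\alpha+o(1)}$ is the size of a typical extreme risk factor.

| Setting | Order of the relative error | Matching lower bound |
|---|---|---|
| Any regularly varying law | $n^{-1/2-1/d}$ | Spectral measures with bounded density |
| Spectral support of dimension $s$, and $\delta\le\delta(n)$ | $n^{-1/2-1/(s+1)}$ | Spectral mass $O(t^s)$ on balls of radius $t$ |
| Independent factors | $n^{-3/2}+r^{-(1-1/d)}n^{-1/2-1/d}$ | Pareto factors |
| Independent factors, $d\ge2$, $n$ exact line integrals | $e^{-n/K}+r^{-1}n^{-1/2-1/(d-1)}$ | None claimed |

The two sets of hypotheses are not nested. We need neither $\alpha>2$, nor a gradient bound in $x$, nor a sampler tuned to the iterate. We do need a strictly feasible point, a loss that is Lipschitz in $\xi$ and driven by large $\xi$, and the ability to stratify. For independent Pareto factors, both running examples of Senapati et al. fall under the last row.

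Several ingredients are classical. The rate $n^{-1/2-1/d}$ for integration on a cube and the bump-function lower bound go back to Bakhvalov (1959); see Haber (1966) for stratified rules and Creutzig et al. (2009) for general measures. Our partitions follow Birman and Solomjak (1967). Discarding scenarios that cannot affect a tail risk is an idea of Fairbrother et al. (2022) and Blanchet, Zhang, and Zwart (2024). Integrating out one large factor is due to Asmussen and Kroese (2006), and Hartinger and Kortschak (2009) proved vanishing relative error for that estimator of sums. Our contribution is to determine what stratification gains on a rescaled heavy tail, to transfer this gain to (P$_\delta$) without logarithmic loss, and to prove the matching lower bounds.

Section 2 states the assumptions and checks them on the examples. Section 3 stratifies the tail. Section 4 gives the procedure and the main theorem, and Section 5 proves the lower bounds.

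### 1.1 Notation

We write $|v|$ for the maximum norm, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. Fix a failure probability $\gamma\in(0,1/2)$. The relation $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $d$, $m$, $c$, $\gamma$, the law of $\xi$, and the number $A$ below. They never depend on $\delta$, the accuracy, or the budget. Throughout, $\delta$ is below a fixed small constant.

## 2 ASSUMPTIONS AND RUNNING EXAMPLES

Let $\mu_r$ be the law of $\xi/r$ given $|\xi|\ge r$.

**Assumption 1** The vector $\xi$ is regularly varying with index $\alpha>1$. That is, as $r\to\infty$, $\mu_r$ converges weakly to the law of $Y\Theta$, where $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$, $|\Theta|=1$, and $Y$ and $\Theta$ are independent.

The law of $\Theta$ is the *spectral measure*. Fix $q\in(0,\alpha-1)$. Potter's bound (Bingham et al. 1987, Theorem 1.5.6) gives $\mu_r(|v|\ge t)\lesssim t^{-\alpha'}$ for $r,t\ge1$ and each fixed $\alpha'<\alpha$. Hence there is a constant $C_0$ with

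$$\int|v|^{1+q}\mu_r(dv)\le C_0\qquad(r\ge1).\tag{1}$$

We rescale as in Senapati et al. (2025). For positive scales $\beta,h,r$ depending on $\delta$, write

$$O_\delta=\beta X,\qquad \psi(x,v)=\phi(\beta x,rv)/h,\qquad \rho(x)=\mathrm{CVaR}_{1-\delta}\{\psi(x,\xi/r)\}.$$

Then $\bar f=f^*(\delta)/\beta$ is the minimum of $c^Tx$ over $\{x\in X:\rho(x)\le0\}$.

**Assumption 2** The function $\psi(\cdot,v)$ is finite and convex on $\mathbb R^m$, and the following hold for a constant $A\ge1$.

1. The set $X\subset[-A,A]^m$ is compact and convex and contains a ball of radius $1/A$. For $x\in X$, we have $|\psi(x,0)|\le A$ and $\psi(x,\cdot)$ is $A$-Lipschitz.
2. We have $\mathbb P(|\xi|\ge r)\le A\delta$. With $\bar\psi(x)=\max_{|v|\le1}\psi(x,v)$, every $x\in X$ satisfies
$$\mathbb P\big(|\xi|\ge r,\ \psi(x,\xi/r)\ge\bar\psi(x)\big)\ge\delta.\tag{2}$$
3. A known point $x^\circ\in X$ has $\rho(x^\circ)\le-1/A$, and $|\bar f|\ge1/A$.

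Part 2 says that the worst outcomes come from large risk factors. It implies $\mathbb P(|\xi|\ge r)\asymp\delta$, so $r=\delta^{-1/\alpha+o(1)}$, and $r\asymp\delta^{-1/\alpha}$ for Pareto factors. We treat the scales and $A,q,C_0$ as known, and $X$ as given by a separation oracle.

**Assumption 3** For the intersection of a box with a shell $\{a\le|v|<b\}$, we can compute the probability that $\xi$ lies in it and sample $\xi$ conditionally on it.

Such a set is a disjoint union of at most $2d$ boxes. For independent factors, the marginal distribution functions and their inverses therefore suffice. Remark 2 treats laws for which only a tail sampler is available.

Condition (2) is automatic for a broad class of losses.

**Lemma 2** Let $\xi\ge0$, and let $\psi(x,\cdot)$ be convex and nondecreasing in each coordinate. If $r=d^{-1}\min_i\mathrm{VaR}_{1-\delta}\{\xi_i\}>0$, then (2) holds.

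*Proof.* The vector $\mathbf 1$ is the average of the vectors $de_i$. Thus $\bar\psi(x)=\psi(x,\mathbf 1)\le\psi(x,de_i)$ for some $i$. The event $\{\xi_i\ge dr\}$ has probability at least $\delta$, and on it $\xi/r\ge de_i$ coordinatewise. ∎

In both examples, $m=d$, $\xi\ge0$, and $\mathbb P(\Theta_i>0)>0$ for each $i$. We take $r$ from Lemma 2. Every marginal tail is then comparable to the tail of $|\xi|$, so $\mathbb P(|\xi|\ge r)\lesssim\delta$ and $\mathrm{CVaR}_{1-\delta}\{|\xi|\}\le C_1r$ for a constant $C_1\ge1$.

### 2.1 Portfolio Optimization

Here $-c$ is a positive vector of returns, the holdings are nonnegative, and $\phi(x,\xi)=x^T\xi-1$. With $\beta=1/r$ and $h=1$ we get $\psi(x,v)=x^Tv-1$. Since $\mathrm{CVaR}_{1-\delta}\{\xi_i\}\ge r$, all feasible scaled decisions lie in $X=[0,1]^m$. The point $x^\circ=0$ has $\rho(x^\circ)=-1$. The point $\mathbf 1/(mC_1)$ is feasible, so $|\bar f|\gtrsim1$. Assumption 2 follows.

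### 2.2 Salvage Fund

Here $c=\mathbf 1$ and $x\ge0$. As shown by Blanchet, Zhang, and Zwart (2024), the loss is

$$\phi(x,\xi)=\max_i\{\xi_i-e_i^T(I-W^T)^{-1}x-y_i\},$$

where the nonnegative liability matrix $W$ has row sums below one and $y\ge0$ lists the bankruptcy thresholds. Take $\beta=h=r$.

Since $(I-W^T)^{-1}\ge I$ entrywise, $x^\circ=(C_1+1)\mathbf 1$ has $\rho(x^\circ)\le-1$. Hence $X=[0,m(C_1+1)]^m$ contains an optimal decision. Feasibility requires $e_i^T(I-W^T)^{-1}x\ge1-y_i/r$, so $\bar f\gtrsim1$. Assumption 2 holds again.

## 3 TAIL GEOMETRY AND ASSOCIATED STRATIFICATION

We first express the risk through $\mu_r$ alone. Put $\kappa=\mathbb P(|\xi|\ge r)/\delta\in[1,A]$, $B=A^2(1+C_0)$, and

$$g(x,z)=z+\kappa\int(\psi(x,v)-z)^+\mu_r(dv).$$

**Lemma 3** Under Assumptions 1 and 2, $\rho(x)=\min_{|z|\le B}g(x,z)$ for all $x\in X$.

*Proof.* The function minimized in Lemma 1 is at least $g(x,z)$, with equality for $z\ge\bar\psi(x)$. For $z<\bar\psi(x)$, the right derivative of $g(x,\cdot)$ is $1-\kappa\mu_r(\psi(x,\cdot)>z)$, which is nonpositive by (2). So the two functions have the same minimum, attained at some $z\ge\bar\psi(x)\ge-A$. This minimizer also satisfies $z\le g(x,z)\le g(x,0)\le B$. ∎

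It remains to integrate Lipschitz functions. The following construction applies, in any dimension, to any probability measure $\mu$ satisfying the moment bound (1).

Let shell $0$ be $\{|v|<1\}$, and let shell $j\ge1$ be $\{2^{j-1}\le|v|<2^j\}$. To shell $j$ we attach a binary tree of boxes with root $[-2^j,2^j)^d$. A box at depth $l$ is halved along coordinate $(l\bmod d)+1$.

- The *width* of a node is its longest side $\ell$. All its sides equal $\ell$ or $\ell/2$, and each width occurs at $d$ depths.
- The *cell* of a node is the intersection of its box with shell $j$.
- The *score* of a node is $\ell\,\mu(\text{cell})$. Scores do not increase down a tree.

Let $b_1\ge b_2\ge\cdots$ list the scores of all nodes in all trees. The proof of Lemma 5 shows that this ordering exists and that the following number is finite.

**Definition 1** The *stratification number* $N(\mu,\eta)$ is the largest $n$ with $\sqrt n\,b_n>\eta$, or zero if there is none.

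Given a tolerance $\eta>0$, let $J$ be the least nonnegative integer with $C_02^{-qJ}\le\eta$. Start from the roots of trees $0,\dots,J$. Repeatedly split a leaf of largest score until the squared scores of the leaves sum to at most $2\eta^2$.

From each leaf cell of positive mass, independently draw one point according to $\mu$, and give it the mass of the cell. Put the remaining mass $\mu(|v|\ge2^J)$ at the origin. Call the resulting random probability measure $\hat\mu$.

**Lemma 4** The measure $\hat\mu$ has at most $2(N(\mu,\eta)+J+1)$ atoms. For every 1-Lipschitz $f$ and $t\ge0$,

$$\mathbb P\Big(\Big|\int f\,d\hat\mu-\int f\,d\mu\Big|>(1+t)\eta\Big)\le2e^{-t^2}.$$

*Proof.* Let $n=N(\mu,\eta)+J+1$. Nodes are split in order of nonincreasing score. After $n-1$ splits, there are therefore $n+J<2n$ leaves, each of score at most $b_n\le\eta/\sqrt n$. So the splitting has stopped by then.

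Moving the far mass to the origin changes the integral by at most $\int_{|v|\ge2^J}|v|\,d\mu\le C_02^{-qJ}\le\eta$. The other terms are independent and unbiased, and each ranges over an interval no longer than its score. Hoeffding's inequality completes the proof. ∎

The next lemma is where rarity enters. We say that the spectral support has *dimension at most $s$* if it can be covered by $O(t^{-s})$ balls of radius $t$ for all $t\le1$.

**Lemma 5** Let $\eta>0$.

(a) Every probability measure $\mu$ on $\mathbb R^d$ satisfying (1) has $N(\mu,\eta)\lesssim\eta^{-2d/(d+2)}$.

(b) Under Assumption 1, if the spectral support has dimension at most $s$, then $N(\mu_r,\eta)\lesssim\eta^{-2(s+1)/(s+3)}$ for all $r$ above a threshold depending on $\eta$.

(c) Under Assumption 1, if the factors are independent, then for all $r\ge1$,
$$N(\mu_r,\eta)\lesssim\eta^{-2/3}+(r^{1-1/d}\eta)^{-2d/(d+2)}.$$

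*Proof.* Fix $\theta>0$ and call a node *heavy* if its score exceeds $\theta$. By (1), shells $j,j+1,\dots$ have total mass at most $a_j=K2^{-j(1+q)}$. So a depth of tree $j$ with width $\ell$ contains at most $U(\ell)=a_j\ell/\theta$ heavy nodes.

(a) That depth has $O((2^j/\ell)^d)$ nodes in all. Summing two geometric series over dyadic $\ell$ gives

$$\sum_\ell\min\{U(\ell),(2^j/\ell)^d\}\lesssim(2^ja_j/\theta)^{d/(d+1)}.$$

Since $2^ja_j=K2^{-qj}$, we may sum over $j$ and find $O(\theta^{-d/(d+1)})$ heavy nodes. Thus $b_n\lesssim n^{-1-1/d}$, which proves (a).

(b) A score is at most $\min\{\ell,2^{j+1}a_j\}$, so all heavy nodes belong to a finite family that does not depend on $r$. If the closure of a box misses the cone over the spectral support, its $\mu_r$-mass tends to zero. Hence, for large $r$, the closure of every heavy box meets this cone.

Only $O((2^j/\ell)^{s+1})$ boxes of width $\ell$ in tree $j$ do so. The computation in (a), with $s+1$ in place of $d$, gives $b_n\lesssim n^{-1-1/(s+1)}$ for each fixed $n$ and all large $r$. By (a), only a bounded range of $n$ matters for a given $\eta$.

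(c) Shell $0$ has no mass, so fix $j\ge1$ and a depth of width $\ell$. Choose $p$ with $1/(2+q)<p<1/2$. By independence, the cell of the box $I_1\times\dots\times I_d$ has mass at most

$$\sum_{i=1}^d\nu_i(I_i)\prod_{i'\ne i}\mathbb P(\xi_{i'}\in rI_{i'}),\qquad \nu_i(I)=\frac{\mathbb P(\xi_i\in rI,\ |\xi_i|\ge2^{j-1}r)}{\mathbb P(|\xi|\ge r)}.$$

The measure $\nu_i$ has mass at most $a_j$, and each coordinate has at most $2^{j+2}/\ell$ grid intervals. Hölder's inequality gives $\sum_I\nu_i(I)^p\lesssim a_j^p(2^j/\ell)^{1-p}$.

For the other coordinates, use the weights $w_I=(1+\mathrm{dist}(0,rI))^{1+q}$:

$$\sum_I\mathbb P(\xi_{i'}\in rI)^p\le\Big(\mathbb E(1+|\xi_{i'}|)^{1+q}\Big)^p\Big(\sum_Iw_I^{-p/(1-p)}\Big)^{1-p}\lesssim\Big(1+\frac1{r\ell}\Big)^{1-p}.$$

The last step holds because $(1+q)p/(1-p)>1$. Since $t\mapsto t^p$ is subadditive,

$$\sum_{\text{cells}}\mu_r(\text{cell})^p\lesssim a_j^pV(\ell)^{1-p},\qquad V(\ell)=\frac{2^j}{\ell}\Big(1+\frac1{r\ell}\Big)^{d-1}.$$

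A heavy cell has mass above $\theta/\ell$, so this depth has $O(\min\{U,U^pV^{1-p}\})$ heavy nodes.

Let $\ell_*>0$ solve $U(\ell_*)=V(\ell_*)$. The function $U$ decays geometrically as $\ell$ halves. Because $p<1/2$, the function $U^pV^{1-p}$ decays geometrically as $\ell$ doubles. Tree $j$ therefore has $O(U_*)$ heavy nodes, where $U_*=U(\ell_*)$.

If $r\ell_*\ge1$, then $U_*^2=U_*V(\ell_*)\lesssim2^ja_j/\theta$. Otherwise, $U_*^{d+1}=U_*^dV(\ell_*)\lesssim(2^ja_j/\theta)^dr^{1-d}$. Summing over $j$, the number of heavy nodes is

$$O\big(\theta^{-1/2}+\theta^{-d/(d+1)}r^{-(d-1)/(d+1)}\big).$$

Thus $b_n\lesssim n^{-2}+r^{-(1-1/d)}n^{-1-1/d}$, which proves (c). ∎

Part (c) has a simple interpretation. With independent factors, most of $\mu_r$ lies in tubes of thickness about $1/r$ around the axes. Until the strata are that thin, the integration problem is essentially one-dimensional.

## 4 STOCHASTIC ELLIPSOID PROCEDURES

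Let $D\ge1$ be a constant bounding the oscillation of $c^Tx$ on $X$. On $\mathcal K=X\times[-B,B]\subset\mathbb R^k$, where $k=m+1$, define

$$H(x,z)=c^Tx+2AD\,g(x,z)^+.$$

This function is convex and continuous on $\mathcal K$, and its oscillation is at most a constant $C_2$. Replacing $\mu_r$ by the measure of Lemma 4 gives a random convex function $\hat H$, which we call a *model with tolerance $\eta$*. The integrand in $g$ is $A$-Lipschitz in $v$, so for a constant $C_3$,

$$\mathbb P\big(|\hat H(u)-H(u)|>C_3(1+t)\eta\big)\le C_3e^{-t^2}\qquad(u\in\mathcal K,\ t\ge0).\tag{3}$$

Using the finest model at every step would cost an extra logarithm. We instead tighten the tolerance in stages, as is done in noisy cutting-plane methods such as that of Agarwal et al. (2013).

We need the shallow-cut lemma (Grötschel et al. 1988, Section 3.3). Let $E=\{u_0+Gw:\|w\|_2\le1\}$ be an ellipsoid, and take a halfspace whose boundary contains a point $u_0+Gw$ with $\|w\|_2\le1/(2k)$. Their intersection lies in an explicit ellipsoid of volume at most $\lambda_k\mathrm{vol}(E)$, where $\lambda_k<1$ depends only on $k$. To *cut* means to replace $E$ by that ellipsoid.

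**Algorithm 1: Ellipsoid method with stratified models**

The inputs are $\Delta_0>0$ and constants $c_1$ and $T$. Set $\Delta_i=2^i\Delta_0$ and $\eta_i=c_12^{i/2}\Delta_0$. Let $I$ be the least index with $\Delta_I\ge C_2$, and let $E$ be a ball of constant radius containing $\mathcal K$. For each stage $i=I,I-1,\dots,0$, repeat the following, and abort if the stage has not ended after $T$ rounds.

1. Form the $2k$ test points $u_0\pm Ge_j/(2k)$ of the current ellipsoid.
2. If a test point lies outside $\mathcal K$, cut with a halfspace through it that contains $\mathcal K$, and start the next round.
3. Draw a fresh model $\hat H$ with tolerance $\eta_i$. Evaluate it at $u_0$ and at the test points.
4. If a test point $u$ has $\hat H(u)>\hat H(u_0)+3\Delta_i$, cut with $\{u':\zeta^T(u'-u)\le0\}$, where $\zeta\in\partial\hat H(u)$. Otherwise, end the stage.

Return the final center $u_0$.

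**Lemma 6** Suppose that (3) holds. For a large enough constant $T$ and a small enough constant $c_1$, with probability at least $1-\gamma$, Algorithm 1 returns $u_0\in\mathcal K$ with $H(u_0)\le\min_{\mathcal K}H+10k^{3/2}\Delta_0$.

*Proof.* Fix a minimizer $u^*$, and let $H^*=H(u^*)$ and $L_i=\{u\in\mathcal K:H(u)\le H^*+\Delta_i\}$. Fix a simplex $S_i\subset L_i$ of maximal volume. Its dilation by $k+2$ about its centroid contains $L_i$, so $\mathrm{vol}(S_i)\gtrsim\mathrm{vol}(L_i)$.

In stage $i$, call $u^*$ and the vertices of $S_0,\dots,S_i$ *protected*. All these points lie in $L_i$. Consider the event that, in every stage $i$, each model is within $\Delta_i$ of $H$ at the protected points, the center, and the test points. We first argue on this event.

*Protected points survive.* Step 2 removes no point of $\mathcal K$. If step 4 cuts at $u$ and $u'$ is protected, then

$$\hat H(u')\le H^*+2\Delta_i\le\hat H(u_0)+3\Delta_i<\hat H(u).$$

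By convexity, $u'$ lies in the retained halfspace. Thus $E$ contains $u^*$ and $S_0,\dots,S_i$ throughout stage $i$.

*Stages end at good points.* When stage $i$ ends, $H\le H(u_0)+5\Delta_i$ on the convex hull $P$ of the test points. This hull contains the copy of $E$ shrunk about $u_0$ by the factor $2k^{3/2}$. In particular, it contains $u''=u_0-(u^*-u_0)/(2k^{3/2})$. Convexity along the segment from $u^*$ to $u''$ gives

$$H(u_0)-H^*\le2k^{3/2}\big(H(u'')-H(u_0)\big)\le10k^{3/2}\Delta_i.$$

*Stages are short.* At the same moment, $H\le H^*+15k^{3/2}\Delta_i$ on $P$. If $i\ge1$, it follows that $u^*+(P-u^*)/(30k^{3/2})\subset L_{i-1}$. So $\mathrm{vol}(S_{i-1})\gtrsim\mathrm{vol}(E)$ when stage $i-1$ starts. The corresponding bound holds for stage $I$, because $L_I=\mathcal K$. Each cut shrinks the volume by the factor $\lambda_k$ and retains the simplex. Hence every stage ends within a constant number $T$ of rounds, and $T$ does not depend on $c_1$.

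Finally, each model in stage $i$ must be accurate at $O(i+1)$ points, all determined before it is drawn. Since $\Delta_i/\eta_i=2^{i/2}/c_1$, (3) bounds the total failure probability, for small $c_1$, by a constant times

$$T\sum_{i\ge0}(i+1)\exp\big(-2^i/(2c_1C_3)^2\big).$$

This is at most $\gamma$ once $c_1$ is small enough. ∎

We can now state the main result.

**Theorem 1** Let Assumptions 1–3 hold and let $\varepsilon\in(0,1/2)$. There is a procedure that, with probability at least $1-\gamma$, returns a feasible point of (P$_\delta$) with cost at most $f^*(\delta)+\varepsilon|f^*(\delta)|$. For a constant $c_2>0$, its number $n$ of evaluations always satisfies

$$n\lesssim\big(N(\mu_r,c_2\varepsilon)+\log(1/\varepsilon)\big)\log(1/\varepsilon).\tag{4}$$

Moreover:

(a) In all cases, $n\lesssim\varepsilon^{-2d/(d+2)}$.

(b) If the spectral support has dimension at most $s$, then $n\lesssim\varepsilon^{-2(s+1)/(s+3)}$ for all $\delta$ below a threshold depending on $\varepsilon$.

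(c) If the factors are independent, then $n\lesssim\varepsilon^{-2/3}+(r^{1-1/d}\varepsilon)^{-2d/(d+2)}$.

The same bounds hold for the number of draws and cell probabilities used.

*Proof.* Suppose that $x\in X$ has $\rho(x)>0$. Moving a fraction $A\rho(x)/(1+A\rho(x))$ of the way to $x^\circ$ gives a feasible point, by convexity of $\rho$. Therefore

$$\bar f\le c^Tx+AD\,\rho(x)^+\qquad(x\in X).\tag{5}$$

Together with Lemma 3, this shows that $\min_{\mathcal K}H=\bar f$.

Put $\varepsilon'=\varepsilon/(A(1+AD))$ and run Algorithm 1 with $\Delta_0=\varepsilon'/(10k^{3/2})$. By Lemmas 3 and 6, with probability at least $1-\gamma$ its output $(\tilde x,\tilde z)$ satisfies

$$c^T\tilde x+2AD\,\rho(\tilde x)^+\le\bar f+\varepsilon'.$$

By (5), $\rho(\tilde x)\le\varepsilon'$. Hence $\hat x=(1-A\varepsilon')\tilde x+A\varepsilon'x^\circ$ has $\rho(\hat x)\le0$, and

$$c^T\hat x\le\bar f+(1+AD)\varepsilon'\le\bar f+\varepsilon|\bar f|.$$

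The procedure returns $\beta\hat x$.

Each stage uses at most $T$ models and evaluates each at $2k+1$ points. By Lemma 4,

$$n\lesssim\sum_{i=0}^I\big(N(\mu_r,\eta_i)+\log(2+1/\eta_i)\big),\qquad \eta_i\asymp2^{i/2}\varepsilon,\quad I\lesssim\log(1/\varepsilon).$$

Since $N(\mu_r,\cdot)$ is nonincreasing, (4) follows. For (a)–(c), insert Lemma 5. Each power of $\eta_i$ gives a geometric series dominated by its term $i=0$. The remaining $O(\log^2(1/\varepsilon))$ is absorbed by the power of $1/\varepsilon$. ∎

**Remark 1** For a fixed scaled multiplier $\lambda\in[0,A]$, Lemma 6 applies equally to $H=c^Tx+\lambda g$. The same bounds therefore hold for the Lagrangian problem in Theorem 1 of Senapati et al. (2025), provided its scaled optimal value is bounded away from zero, as their proof also requires.

**Remark 2** Suppose that we can only draw from $\mu_r$. Let $\mu'$ be the empirical law of $M$ draws. By (1) and Theorem 1 of Fournier and Guillin (2015), its expected 1-Wasserstein distance to $\mu_r$ is $O(M^{-a})$ for some $a>0$ depending only on $d$ and $q$. Replacing $\mu_r$ by $\mu'$ changes $H$ uniformly by at most a constant times this distance. By Markov's inequality, $\mu'$ satisfies (1) with $C_0/\gamma$ in place of $C_0$, except with probability $\gamma$. Being a finite sample, it can be stratified directly. After adjusting $\gamma$, bound (a) on the evaluations thus holds without Assumption 3, at the price of a number of draws polynomial in $1/\varepsilon$ and independent of $\delta$.

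### 4.1 Exact Integration Along Coordinate Lines

The term $\varepsilon^{-2/3}$ in Theorem 1(c) comes from integrating numerically over the large factor. This can often be avoided. A *line evaluation* fixes $(x,z)$, an index $i$, and values $w\in\mathbb R^{d-1}$ for the other factors. It returns

$$\mathbb E\big[(\psi(x,(\xi_i,w)/r)-z)^+\ \big|\ |\xi_i|\ge r\big]$$

and a subgradient in $(x,z)$, where $(\xi_i,w)$ has $\xi_i$ in position $i$. In both running examples, the integrand is a maximum of at most three affine functions of $\xi_i$. For Pareto factors, a line evaluation is then a closed-form calculation.

**Theorem 2** Let Assumptions 1–3 hold, with $d\ge2$ independent factors. The guarantee of Theorem 1 can be attained with

$$O\big(\log(1/\varepsilon)+(r\varepsilon)^{-2(d-1)/(d+1)}\big)$$

line evaluations. In particular, $O(\log(1/\varepsilon))$ suffice when $r\ge1/\varepsilon$.

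*Proof.* Partition $\{|\xi|\ge r\}$ by the first index $i$ with $|\xi_i|\ge r$. Let $p_i$ be the conditional probabilities of the parts, and omit parts with $p_i=0$. On part $i$, the factor $\xi_i$ is independent of the others. Their unscaled law $\pi_i$ is obtained by conditioning on an event of probability at least $1-A\delta\ge1/2$. So $\pi_i$ satisfies a bound of the form (1).

For a 1-Lipschitz $f$,

$$\int f\,d\mu_r=\sum_ip_i\int F_i\,d\pi_i,\qquad F_i(w)=\mathbb E\big[f((\xi_i,w)/r)\ \big|\ |\xi_i|\ge r\big],$$

and $F_i$ is $(1/r)$-Lipschitz. Apply Lemma 4 to each $\pi_i$ with tolerance $r\eta$. The total error exceeds $(1+t)\eta$ with probability at most $2de^{-t^2}$. All weights are nonnegative, so we obtain a convex model satisfying (3).

By Lemma 5(a) in dimension $d-1$, the model uses $O(1+(r\eta)^{-2(d-1)/(d+1)})$ lines. Repeat the proof of Theorem 1 and sum this bound over the stages. ∎

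## 5 LOWER BOUNDS

Fix a law satisfying Assumption 1, and let $r_\delta=\mathrm{VaR}_{1-\delta}\{|\xi|\}$ and $R=2r_\delta$. We allow every adaptive randomized procedure that knows this law and learns about the loss only through evaluations. Assumption 2 is imposed with a sufficiently large constant $A$ depending on the law.

We say that error $\varepsilon$ is *unavoidable with $n$ evaluations* if, for every procedure with this budget, some instance satisfying Assumption 2 makes the cost of its output differ from $f^*(\delta)$ by at least $\varepsilon|f^*(\delta)|$ with probability at least $1/2$. The instance may depend on $n$ and $\delta$.

**Theorem 3** The following hold for a constant $c_3>0$, already with $m=1$.

(a) Let the factors be independent with $\mathbb P(\xi_i>t)=t^{-\alpha}$ for $t\ge1$. For every $n\ge1$, error
$$c_3\big(n^{-3/2}+\delta^{(d-1)/(\alpha d)}n^{-1/2-1/d}\big)$$
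is unavoidable with $n$ evaluations.

(b) Let the spectral support have dimension at most $s$, and let every ball of radius $t$ have spectral mass $O(t^s)$. For every $n\ge1$ and all $\delta\le\delta(n)$, error $c_3n^{-1/2-1/(s+1)}$ is unavoidable with $n$ evaluations.

(c) For any law satisfying Assumption 1 and any $\eta\in(0,1/2)$ with $N(\mu_R,\eta)\ge1$, error $c_3\eta/\log(1/\eta)$ is unavoidable with $c_3N(\mu_R,\eta)/\log^2(1/\eta)$ evaluations.

Parts (a) and (b) match Theorem 1(c) and (b) up to constants. Part (b) with $s=d-1$ matches Theorem 1(a). Part (c) shows that (4) is optimal for each law, up to logarithms and a constant factor in the threshold $r$. All three follow from one lemma.

**Lemma 7** Suppose that $M\ge1$ nodes at the same depth of the same tree have scores at least $\theta>0$ under $\mu_R$. Then an error of order $\theta\sqrt M$ is unavoidable with $M/2^{d+1}$ evaluations.

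*Proof.* Let $j\ge1$ be the index of the tree and $\ell$ the common width. Group the nodes by the parities of their $d$ grid indices. The largest group $\mathcal Q$ has at least $M/2^d$ nodes, and its boxes are at mutual distance at least $\ell/2$. For $Q\in\mathcal Q$, set

$$\chi_Q(v)=\sigma_Q\big(\ell/8-\mathrm{dist}(v,\text{cell of }Q)\big)^+,\qquad \sigma_Q\in(0,1].$$

These functions are 1-Lipschitz and have disjoint supports. They vanish on $\{|v|\le1/2\}$, because $\ell/8\le2^{j-2}$ and the cells lie in $\{|v|\ge2^{j-1}\}$. Regular variation gives $\mathbb P(|\xi|\ge R)\gtrsim\delta$. We can therefore choose the $\sigma_Q$ so that all the numbers $\delta^{-1}\mathbb E\chi_Q(\xi/R)$ equal a common value $a\asymp\theta$.

For $\omega\in\{0,1\}^{\mathcal Q}$, take $c=1$, $X=[0,A]$, $\beta=h=1$, $r=r_\delta$, and

$$\phi_\omega(x,\xi)=1-x+\sum_{Q\in\mathcal Q}\omega_Q\chi_Q(\xi/R).$$

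The sum is nonnegative, at most $|\xi|/R$, and zero unless $|\xi|>r_\delta$. The last event has probability at most $\delta$, so the CVaR of the sum is its mean divided by $\delta$. Thus

$$f^*(\delta)=1+a\sum_Q\omega_Q,$$

and (1) shows that this value is at most $A-1$ for a large enough constant $A$.

Parts 1 and 3 of Assumption 2 hold with $x^\circ=A$. Part 2 holds because $\psi\ge\bar\psi=1-x$ everywhere and $\delta\le\mathbb P(|\xi|\ge r_\delta)\lesssim\delta$.

Choose $\omega$ uniformly at random. Each evaluation reveals at most one bit. Given the procedure's randomness and observations, some number $M'\ge|\mathcal Q|/2$ of the bits remain independent and uniform.

Every atom of their binomial sum has mass at most $\min\{1/2,M'^{-1/2}\}$. An interval of length $\sqrt{M'}/4$ contains at most $\max\{1,\sqrt{M'}/2\}$ integers, so it has probability at most $1/2$. The output therefore misses $f^*(\delta)$ by at least $a\sqrt{M'}/8$ with probability at least $1/2$. By averaging, the same holds for some fixed $\omega$. Since $f^*(\delta)\le A$, the lemma follows. ∎

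*Proof of Theorem 3.* (a) On the slab $[1,2)\times[1/R,2/R)^{d-1}$, which lies in shell $1$, the measure $\mu_R$ dominates a constant multiple of the uniform probability measure. So for dyadic $\ell\le1$, tree $1$ contains

$$M\asymp\ell^{-1}\max\{1,(R\ell)^{-1}\}^{d-1}$$

cubes of side $\ell$ whose cells each have mass $\gtrsim1/M$.

Take the largest $\ell$ with $M\ge2^{d+1}n$. Then $M\asymp n$ and $\ell\gtrsim n^{-1}+R^{-(1-1/d)}n^{-1/d}$. Lemma 7 with $\theta\asymp\ell/M$ gives an error of order $\ell/\sqrt n$. Finally, $R\asymp\delta^{-1/\alpha}$.

(b) Fix a dyadic $\ell\le1$ and consider the cubes of side $\ell$ in tree $1$. The closure of each cell has radial and angular diameter $O(\ell)$, so its mass under the limit law is $O(\ell^{s+1})$. For small $\delta$, the same bound holds under $\mu_R$.

Also for small $\delta$, the $O(\ell^{-s-1})$ cells whose closed boxes meet the spectral cone carry mass at least $1/4$. Hence $M\asymp\ell^{-s-1}$ of them have mass $\gtrsim\ell^{s+1}$. Choose $\ell$ so that $2^{d+1}n\le M\lesssim n$, and apply Lemma 7 with $\theta\asymp\ell^{s+2}$.

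(c) Let $N=N(\mu_R,\eta)$. At least $N$ nodes have score above $\theta=\eta/\sqrt N$, and $\theta\gtrsim\eta^2$ by Lemma 5(a). A node of width $\ell$ in tree $j$ has score $O(\min\{\ell,2^{-qj}\})$. These $N$ nodes therefore have tree index and depth $O(\log(1/\eta))$. Some tree and depth contain $M\gtrsim N/\log^2(1/\eta)$ of them, and Lemma 7 applies. ∎

## 6 CONCLUSION AND DISCUSSION

Under Assumptions 1–3, the cost of solving a rare CVaR-constrained program is governed by the geometry of the rescaled tail. It is always of smaller order than the Monte Carlo cost $\varepsilon^{-2}$. For independent Pareto factors, the worst-case number of evaluations is of exact order $\varepsilon^{-2/3}+(\delta^{(d-1)/(\alpha d)}/\varepsilon)^{2d/(d+2)}$, which for $d\ge2$ decreases as the constraint becomes rarer.

These are results for fixed dimension. Our constants can grow exponentially in $d$, and we have not tested the procedure numerically. The losses in the lower bounds are not convex in $\xi$, so the optimal dependence on $n$ and $\delta$ under that additional property is not settled here.
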